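# Byzantine-Robust Federated Representation Learning Without a Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Toso, Anderson, Pinot and Gupta showed that personalized heads remove the heterogeneity bias of Byzantine-robust federated learning, provided that the shared representation starts and stays near the truth. We determine how much of this survives a random start. We work with exact gradients and a rank-$r$ linear representation in dimension $d$, where training without adversaries converges globally.

The largest tolerable robustness coefficient falls from a constant to $\Theta(d^{-(1-\gamma)})$, where $\gamma$ is essentially the inverse condition number of the heads. For nearest-neighbor mixing followed by any robust rule, the largest tolerable Byzantine fraction is $\Theta(d^{-(1-\gamma)/2})$. Whether a rule avoids this dependence on $d$ is tied to its symmetries. Every robust rule that commutes with Euclidean motions can be defeated permanently by one client lying once. Every robust rule that commutes with changes of basis of the features converges globally under a condition free of $d$. We construct such a rule with an order-optimal coefficient.

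## 1 Introduction

In federated learning (FL) with adversarial, or *Byzantine*, clients, the error of a robust aggregator scales with the disagreement among the honest updates. If heterogeneous clients train a single model, the disagreement persists at the optimum and leaves a bias [2, 3]. Toso et al. [1] avoid this by giving each client a linear head and aggregating only the gradients of a shared representation. At the true representation every client fits its data, so the disagreement vanishes up to sampling noise.

Their guarantee is local. Some restriction is needed for general nonlinear representations, which may have bad local minima. Representations are nevertheless usually trained from a random start. This raises a question: *when honest training converges from a random start, does personalization still remove the heterogeneity bias?*

We show that it does not, for the standard aggregators. Features are learned at different exponential rates. By the time the strongest feature has constant overlap with the iterate, the weakest has overlap polynomially small in $d$. The clients already disagree at constant order about the strongest feature. A Euclidean aggregator lets the adversary spend the resulting error allowance on erasing the weakest one.

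**Informal main result.** Let $\lambda_1>\lambda_r$ be the extreme eigenvalues of the honest heads' second-moment matrix, and let $\eta$ be the step size. Put $\gamma=\log(1+\eta\lambda_r)/\log(1+\eta\lambda_1)$, which tends to $\lambda_r/\lambda_1$ as $\eta\to0$. With $f$ Byzantine clients among $n$, the tolerance depends on $d$ as follows.

| Aggregation | Warm start | Random start |
|---|---|---|
| Only the $(f,\kappa)$-robustness inequality is known | constant $\kappa$ | $\kappa\asymp d^{-(1-\gamma)}$ |
| Nearest-neighbor mixing, then any robust rule | constant $f/n$ | $f/n\asymp d^{-(1-\gamma)/2}$ |
| Any Euclidean-equivariant robust rule | constant $\kappa$ | can fail after one lie |
| Any gauge-equivariant robust rule | constant $\kappa$ | constant $\kappa$ |

**Contributions.**

- We find the threshold for $\kappa$ up to constants, for every diverse population of scalar-output clients. Even perfectly balanced heads have the vanishing threshold $1/\log^2 d$ (Theorem 1).
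- We find the order of the breakdown point for a class of rules that contains both aggregators used in the experiments of [1] (Theorem 2). The attack extends to momentum and withstands injected noise (Section 4).
- We prove a lower bound for all Euclidean-equivariant rules, with no continuity assumption (Theorem 3).
- We prove global convergence for all gauge-equivariant robust rules, and show that their best coefficient is $\Theta(rf/n)$ (Theorem 4).

The lower bounds concern alternating descent with a fixed step size and robust aggregation, which is the method of [1]. They are not information-theoretic. Appendix B discusses related work.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix of full column rank, $\operatorname{orth}(A)=A(A^\top A)^{-1/2}$. The standard basis vectors are $e_j$.

## 2 Problem Formulation

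### 2.1 Adversarially Robust FL

There are $n$ clients, and an unknown set $\mathcal H$ of $n-f$ of them is honest, where $1\le f<n/2$. The others know the honest clients' distributions and messages, and may send anything. Messages lie in $\mathbb R^{d\times r}$.

**Definition 1** ([2]). A rule $\mathsf F$ is *$(f,\kappa)$-robust* if, for all inputs and every $S\subset[n]$ of size $n-f$, with $\bar z_S$ the mean over $S$,
$$\|\mathsf F(z_1,\dots,z_n)-\bar z_S\|_F^2\le\frac{\kappa}{|S|}\sum_{i\in S}\|z_i-\bar z_S\|_F^2 .$$

*Nearest-neighbor mixing* (NNM) [2] replaces each input by the mean of the $n-f$ inputs nearest to it, itself included.

**Definition 2.** A rule is *Euclidean-equivariant* if $\mathsf F(\iota(z_1),\dots,\iota(z_n))=\iota(\mathsf F(z_1,\dots,z_n))$ for every isometry $\iota$ of $(\mathbb R^{d\times r},\|\cdot\|_F)$. It is *gauge-equivariant* if this identity holds for every map $\iota(z)=zA$ with $A\in\mathbb R^{r\times r}$ invertible.

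Krum, the geometric median and minimum-diameter averaging are Euclidean-equivariant, with or without NNM, when ties are resolved equivariantly.

### 2.2 Representation Learning and Personalization

We use the observation model of [1] with $\phi_B(X)=B^\top X$:
$$Y=\mathbf h_i^\star U^\top X+V,\qquad \mathbb E[XX^\top]=I_d,\qquad \mathbb E[V\mid X]=0 .$$
The true representation $U\in\mathbb R^{d\times r}$ has orthonormal columns $u_1,\dots,u_r$. The heads are $\mathbf h_i^\star\in\mathbb R^{q\times r}$. Clients know their population losses $\frac12\mathbb E\|Y-\mathbf hB^\top X\|^2$, so the sampling and gradient-noise terms of [1] are absent. Define
$$M_i=\mathbf h_i^{\star\top}\mathbf h_i^\star,\qquad \Lambda=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}M_i,\qquad \Omega=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}(M_i-\Lambda)^2 .$$
For $B$ with orthonormal columns, put
$$W=U^\top B,\qquad Q=WW^\top,\qquad x=\sigma_{\min}(W),\qquad y=\|W\|,\qquad \vartheta=\arccos x .$$
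Thus $\vartheta$ is the largest principal angle between $B$ and $U$. We write $w_j=W^\top e_j$ for the rows of $W$.

Client $i$ fits the head $\mathbf h_i^\star W$ and sends its representation gradient $G_i=G[M_i]$, where
$$G[A]:=-(I-BB^\top)UAW .$$
The honest mean is $G[\Lambda]$. The server performs
$$B_{t+1}=\operatorname{orth}\big(B_t-\eta\,\mathsf F(z_1,\dots,z_n)\big),\qquad z_i=G_i\ \text{ for } i\in\mathcal H. \tag{1}$$
This is the update of [1] without momentum, followed by the usual normalization of a linear representation [4]. Section 4 treats the update with momentum and without normalization.

**Goal.** We want to drive to zero the average honest prediction error
$$\mathcal E(B)=\operatorname{tr}\big(\Lambda(I-Q)\big),\qquad \lambda_{\min}(\Lambda)\sin^2\vartheta\le\mathcal E(B)\le\operatorname{tr}(\Lambda)\sin^2\vartheta .$$
Call $B$ *collapsed* if $x=0$. A collapsed representation has error at least $\lambda_{\min}(\Lambda)$.

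### 2.3 Assumptions

**Assumption 1.** We have $r\ge2$, $\|\mathbf h_i^\star\|\le1$, $\Lambda\succ0$ and $0<\eta\le1/2$.

We choose the basis of $U$ so that $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r$. Set $g_j=1+\eta\lambda_j$, $\gamma=\log g_r/\log g_1$, and
$$\nu_d=\begin{cases}d^{-(1-\gamma)/2},&\lambda_1>\lambda_r,\\ 1/\log d,&\lambda_1=\lambda_r.\end{cases}$$

**Definition 3.** A start is *warm* if $\vartheta_0\le\pi/4$. It is *generic*, with parameter $K\ge1$, if
$$\frac1{K\sqrt d}\le x_0\le y_0\le\frac K{\sqrt d}.$$

Let $B_0=\operatorname{orth}(\Xi)$ with $\Xi$ standard Gaussian. Then $\sqrt d\,W_0=U^\top\Xi(\Xi^\top\Xi/d)^{-1/2}$ converges in law to a standard Gaussian $r\times r$ matrix. So for large $d$, a random start is generic with probability at least $1-\delta$, for some $K=K(r,\delta)$.

Constants $c,C>0$ may depend on $r,\eta,K$, on the spectra of $\Lambda$ and $\Omega$, and on the parameters $\kappa_0,\beta$ introduced below. They never depend on $d,n,f$. We take $d\ge C$.

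A run *converges* if $\vartheta_t\le(1-\eta\lambda_r/6)^{t-C\log d}$ for all $t\ge C\log d$. It *fails* if $B_t$ is collapsed for all large $t$.

## 3 Theoretical Guarantees

Let $s(B)^2=|\mathcal H|^{-1}\sum_{i\in\mathcal H}\|G_i-G[\Lambda]\|_F^2$ be the honest gradient heterogeneity.

**Lemma 1 (Gradient Heterogeneity Bound).** For every $B$ with orthonormal columns,
$$\lambda_{\min}(\Omega)\,y^2(1-y^2)\le s(B)^2\le\operatorname{tr}(\Omega)\,y^2\sin^2\vartheta .$$
If $q=1$, then $\Omega\succ0$.

**Discussion:** The upper bound is the mechanism of [1]: heterogeneity vanishes with the representation error. The lower bound involves the largest overlap $y$, whereas erasing a feature costs only about the smallest overlap $x$.

Call a run *$\kappa$-admissible* if each aggregate is within $\sqrt\kappa\,s(B_t)$ of $G[\Lambda]$ in Frobenius norm. This inequality is the only property of the aggregator used in [1].

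**Theorem 1 (Threshold for the Robustness Coefficient).**

(i) From a warm start, every $\kappa$-admissible run converges if $\kappa\operatorname{tr}(\Omega)\le\lambda_r^2/144$.

(ii) From a generic start, every $\kappa$-admissible run converges if $\kappa\le c\nu_d^2$.

(iii) Suppose $\Omega\succ0$. From every generic start, some $\kappa$-admissible run fails if $\kappa\ge C\nu_d^2$.

**Discussion:** Part (i) is the counterpart of the guarantee of [1]. We prove it separately because only the span of $U$ is identifiable here. Parts (ii) and (iii) give the limit of any global analysis based on the robustness inequality alone.

We next consider actual rules. Call a population *two-scale* if $q=1$, $\lambda_1>\lambda_2$, and the honest clients are of two kinds:

- $f$ *heavy* clients share a unit head $a\in\mathbb R^r$ whose first coordinate has absolute value at least $1/2$;
- the remaining *light* clients have heads of norm at most $1/3$.

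Such populations exist for every such $a$ and every spectrum with $\lambda_1>\lambda_2$ and $\operatorname{tr}\Lambda<1/9$, once $f/n$ is small. One distributes the light heads along the eigenvectors of
$$\Lambda':=\Lambda-\frac f{n-f}\,aa^\top .$$

**Theorem 2 (Breakdown Point of Nearest-Neighbor Mixing).** Let $\mathsf F=\mathsf F_0\circ\mathrm{NNM}$, where $\mathsf F_0$ is any $(f,\kappa_0)$-robust rule. Let the start be generic.

(i) If $f/n\le c\nu_d$, then (1) converges under every attack.

(ii) If the population is two-scale and $f/n\ge C\nu_d$, then some attack makes (1) fail.

The constants do not depend on $\Omega$.

**Discussion:** This covers NNM followed by Krum or by the coordinate-wise trimmed mean. Over populations with a given spectrum as above, the worst-case breakdown point is $\Theta(d^{-(1-\gamma)/2})$. From a warm start, the proof of (i) allows a constant fraction.

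**Theorem 3 (One Lie Defeats Every Euclidean-Equivariant Rule).** Fix $n\ge3$ and $f,\kappa,K,\eta$, and let $r=q=2\lceil\sqrt n\rceil$. There are $n$ heads with $\frac18I\preceq M_i\preceq I$, and a number $d_0$ polynomial in $n,\kappa,K,1/\eta$, with the following property. For every $d\ge d_0$ and every Euclidean-equivariant $(f,\kappa)$-robust rule:

(i) From a warm start, (1) converges under every attack by any $f$ clients.

(ii) From every generic start, some client can make (1) fail by changing its message in a single round. The change preserves all pairwise distances between that round's messages.

**Discussion:** Every client here identifies the span of $U$ on its own, so the failure is not caused by a lack of diversity. The lying client may depend on the start. If the Byzantine set must be chosen first, averaging gives a set that succeeds with probability at least $(1-\delta)f/n$. In Theorem 2 the Byzantine set is fixed in advance.

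**Theorem 4 (Gauge Equivariance Restores Global Convergence).**

(i) Let $\mathsf F$ be gauge-equivariant and $(f,\kappa)$-robust, with $\kappa\|\Omega\|\le\lambda_r^2/64$. From every start that is not collapsed, and under every attack,
$$\tan\vartheta_t\le(1-\eta\lambda_r/3)^t\tan\vartheta_0 .$$

(ii) If $f\le n/(32r)$, there is a gauge-equivariant $(f,144rf/n)$-robust rule. It averages a subset of the inputs selected by one semidefinite program.

(iii) If $rf<n$, every gauge-equivariant $(f,\kappa)$-robust rule has $\kappa\ge(r-1)f/(n-f)$.

**Discussion:** Since $\Omega\preceq\Lambda$, the rule in (ii) tolerates $f/n\le\lambda_r^2/(9216\,r\lambda_1)$ in every dimension. From a generic start it reaches error $\varepsilon$ in $O(\log(d/\varepsilon))$ rounds. For $f=1$ and large $n$, it succeeds on the population of Theorem 3.

**Key takeaway:** Personalization removes heterogeneity at the optimum, but not on the way there. It suffices for global convergence that the aggregation error in each feature direction be controlled by the honest disagreement in that same direction.

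## 4 Momentum and Injected Noise

First consider the update as written in [1]:
$$m_{i,t}=\beta m_{i,t-1}+(1-\beta)G_i(B_t),\qquad B_{t+1}=B_t-\eta\,\mathsf F(m_{1,t},\dots,m_{n,t}). \tag{2}$$
Here $\beta\in[0,1)$, $m_{i,-1}=0$, and $G_i(B)$ is the gradient at the minimum-norm optimal head. For this update, redefine $g_j$ as the larger root of $(g-1)(g-\beta)=\eta(1-\beta)\lambda_jg$, and define $\gamma$ and $\nu_d$ from it.

**Proposition 1.** In the setting of Theorem 2(ii) with $a=e_1$, some attack on (2) makes $u_r^\top B_t=0$ for all large $t$. The prediction error then stays at least $\lambda_r$.

Exact collapse is destroyed by any perturbation. However, the adversary can repeat the attack.

**Proposition 2.** In the setting of Theorem 2(ii), let $r=2$, $a=(1,1)/\sqrt2$ and $C\nu_d\le f/n\le c$. Suppose that, from the round of the attack onward, the server adds a matrix $\Xi_t$ before normalizing in (1). Without seeing $\Xi_t$ in advance, the adversary can keep $x_t\le2cf/n$ for as long as
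$$\|\Xi_t\|\le c\qquad\text{and}\qquad\|U^\top\Xi_t\|\le cf/n .$$

**Discussion:** Isotropic Gaussian noise of small constant norm meets both conditions for $\exp(c'd(f/n)^2)$ rounds with high probability, for a constant $c'>0$. At the threshold of Theorem 2 this is already exponential in $d^\gamma$.

## 5 Conclusion and Future Work

The warm start in [1] cannot be replaced by a random start at a constant Byzantine fraction, even with unlimited data and no bad local minima. We found the order of the fraction that can be tolerated, and a symmetry condition that removes its dependence on $d$. Our positive results use exact gradients, isotropic covariates and a linear representation. Extending Theorem 4 to finite samples and deeper networks remains open.

# Appendix

## A Appendix Roadmap

Appendix B discusses related work. Appendix C proves Lemma 1, a convergence lemma, and a lemma showing that the overlaps become unbalanced. Appendices D–G prove Theorems 1–4, and Appendix H proves the two propositions. The attacks share one plan: wait until $x\ll y$, make $W$ singular, and use the fact that honest gradients cannot restore its rank.

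## B Related Work

**Personalization under attack.** Mishchenko et al. [13] observed that partial personalization can remove the heterogeneity bias. Toso et al. [1] gave local finite-sample guarantees for nonlinear representations.

**Saddle-point attacks.** The idea that Byzantine clients can hold descent near a saddle is due to Yin et al. [5]. They use a gradient oracle with a fixed additive error, and their perturbation-based defense has a dimension-dependent guarantee. Here the error is relative and vanishes at the optimum, and we obtain matching thresholds, including for actual rules. El Mhamdi et al. [8] showed that specific distance-based rules let an attacker concentrate its deviation in one coordinate. Our attacks use that idea. Theorem 3 derives it from equivariance alone and turns it into a permanent failure.

**Subspace iteration.** The benign landscape of the linear model [9] and the different learning speeds of its modes [10] are classical. For the power method from a random start, Hardt and Price [6] allow errors of order $d^{-1/2}$ along the target subspace. With errors bounded only by $\sqrt\kappa$, such a condition corresponds to $\kappa\lesssim1/d$. Theorem 1 gives the larger, sharp threshold for (1). Singh and Vaswani [7] found that a geometric-median power method has guarantees only under restrictive conditions, and designed a separate robust spectral initialization. Theorem 4 needs no initialization phase.

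**Equivariant estimation.** The reweighting in Appendix G adapts the leverage-reducing weights of Cohen et al. [11]. Theorem 4(iii) is a matrix version of the known dimension penalty for affine-equivariant mean estimation [12]. Here the penalty is $r$ rather than the message dimension $dr$.

## C Technical Preliminaries

**Proof of Lemma 1.** The matrix $(I-BB^\top)U$ has Gram matrix $I-Q$. Its singular values therefore lie in $[\sqrt{1-y^2},\sin\vartheta]$. The honest average of $\|(M_i-\Lambda)W\|_F^2$ equals $\operatorname{tr}(\Omega Q)$, which lies between $\lambda_{\min}(\Omega)y^2$ and $\operatorname{tr}(\Omega)y^2$. This proves both bounds.

If $\Omega v=0$ with $v\ne0$, then $M_iv=\Lambda v\ne0$ for every honest $i$. For $q=1$, every $M_i$ then has range $\operatorname{span}(\Lambda v)$. This contradicts $\operatorname{rank}\Lambda\ge2$. ∎

For symmetric $A$, write $\Psi[A]=B-\eta G[A]$. An *exact step* replaces $B$ by $\operatorname{orth}(\Psi[\Lambda])$.

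**Lemma 2.** (a) The matrix $N=\Psi[A]^\top\Psi[A]$ satisfies $I\preceq N\preceq(1+\eta^2\|A\|^2y^2)I$, and
$$U^\top\Psi[A]=\big(I+\eta(I-Q)A\big)W .$$
In particular, if $B$ is collapsed, so is $\operatorname{orth}(\Psi[A])$.

(b) Suppose $x>0$. Put $Z=(I-UU^\top)BW^{-1}$ and $\Lambda_Q=(\Lambda^{-1}-\eta Q)^{-1}\succeq\Lambda$. Then $\|Z\|=\tan\vartheta$ and
$$\Psi[\Lambda]=\big(U(I+\eta\Lambda_Q)+Z\big)(I-\eta Q\Lambda)W. \tag{3}$$
Consequently an exact step divides $\tan\vartheta$ by at least $g_r$.

*Proof.* Part (a) follows from $B^\top G[A]=0$ and direct multiplication.

For (b), $Z^\top Z=Q^{-1}-I$ gives the norm. We also have
$$(I-UU^\top)\Psi[\Lambda]=ZW(I-\eta W^\top\Lambda W)=Z(I-\eta Q\Lambda)W .$$
Together with (a) and $\Lambda_Q(I-\eta Q\Lambda)=\Lambda$, this gives (3). The matrix $Z$ depends only on the span of $B$, so an exact step replaces it by $Z(I+\eta\Lambda_Q)^{-1}$. ∎

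**Lemma 3.** Suppose $B_{t+1}=\operatorname{orth}(\Psi[\Lambda]+\eta E_t)$ with $\|E_t\|\le\nu y_t\sin\vartheta_t$ and $\nu\le\lambda_r/12$. The run converges if the start is warm, or if the start is generic and $\nu\le c\nu_d$.

*Proof.* For a unit vector $v$ we have $\|\Psi[\Lambda]v\|\ge1$. Adding $\eta E_tv$ thus rotates this vector by at most $\arcsin(\eta\|E_t\|)\le2\eta\|E_t\|$. Since $\vartheta$ is the largest angle between a vector of $\operatorname{span}B$ and $\operatorname{span}U$, Lemma 2 gives
$$\vartheta_{t+1}\le\arctan(\tan\vartheta_t/g_r)+2\eta\nu y_t\sin\vartheta_t. \tag{4}$$

Suppose $\vartheta_t\le\pi/4$. The slope of $\arctan$ is at least $1/2$ on $[0,1]$, so the first term is at most $(1-\eta\lambda_r/3)\vartheta_t$. The second is at most $\eta\lambda_r\vartheta_t/6$. This proves the warm case.

For a generic start, let $\zeta_t=\cot\vartheta_t$. The slope of $\tan$ is at most $4$ on $[0,\arctan\frac32]$. So, while $\zeta_t\le1$, (4) implies
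$$\zeta_{t+1}\ge g_r\zeta_t-8\eta\nu y_t. \tag{5}$$
Lemma 2(a) also gives
$$y_{t+1}\le\frac{g_1+\eta\nu}{1-\eta\nu}\,y_t\le g_1e^{3\eta\nu}y_t .$$

Put $t_1=\lceil\log\sqrt d/\log g_1\rceil$. Since $\nu_d\log d\le C$, we may assume $3\eta\nu t_1\le1$. Then $y_t\le eKg_1^t/\sqrt d$ for $t\le t_1$, and $y_t\le1\le g_1^{t_1}/\sqrt d$ afterward. Hence
$$\sum_{t\ge0}\frac{y_t}{g_r^t}\le\frac{eK}{\sqrt d}\left(\sum_{t\le t_1}\Big(\frac{g_1}{g_r}\Big)^t+\frac{(g_1/g_r)^{t_1}}{\eta\lambda_r}\right)\le\frac C{\nu_d\sqrt d}.$$
For small $c$, unrolling (5) gives $\zeta_t\ge g_r^t/(2K\sqrt d)$ until $\zeta_t$ exceeds $1$. The iterate is therefore warm within $C\log d$ rounds. ∎

**Lemma 4.** Let $\lambda_1>\lambda_r$, and take exact steps from a generic start. At the last round $t_*$ with $g_1^{t_*}y_0\le1/2$,
$$c\le\|w_1\|\le y\le\tfrac12,\qquad \|w_j\|\le y_0^{\,1-\log g_j/\log g_1},\qquad x\le K\nu_d .$$

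*Proof.* By Lemma 2(a), an exact step multiplies $y$ by at most $g_1$. It also maps $w_j$ to
$$w_j'=N^{-1/2}(g_jI-\eta W^\top\Lambda W)w_j ,$$
so that
$$g_j(1-y^2)\|w_j\|\le\|w_j'\|\le g_j\|w_j\|. \tag{6}$$
For $t\le t_*$ we have $y_t\le\frac12g_1^{t-t_*}$, and hence $\prod_{t<t_*}(1-y_t^2)\ge c$. At round $t_*$ this gives
$$\|w_1\|\ge cg_1^{t_*}x_0\ge c/(3K^2).$$
The bound on $w_j$ follows from $\|w_j\|\le g_j^{t_*}y_0$ and $g_1^{t_*}\le1/y_0$. Finally, $x\le\|w_r\|$. ∎

We also use the following inequality, obtained by expanding the product. In any operator norm, if $\|J_s-J\|\le b_s$ for $s<t$, then
$$\|J_{t-1}\cdots J_0-J^t\|\le\prod_{s<t}(\|J\|+b_s)-\|J\|^t. \tag{7}$$

## D Proof of the Threshold for the Robustness Coefficient

Parts (i) and (ii) of Theorem 1 follow from Lemmas 1 and 3 with $\nu=\sqrt{\kappa\operatorname{tr}\Omega}$. For (iii) it suffices to reach a collapsed iterate, since exact steps then keep it collapsed.

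**Unbalanced heads.** Suppose $\lambda_1>\lambda_r$. Take exact steps until round $t_*$ of Lemma 4. There $s(B)\ge c$ by Lemma 1. Let $v$ be a unit vector with $\|Wv\|=x$, and choose the error
$$\eta E=-UU^\top\Psi[\Lambda]vv^\top .$$
Its Frobenius norm is at most $2x\le2K\nu_d$. It is therefore admissible when $\kappa\ge C\nu_d^2$. The matrix $\Psi[\Lambda]+\eta E$ has full column rank because $2x<1$. It satisfies $U^\top(\Psi[\Lambda]+\eta E)v=0$, so the next iterate is collapsed.

**Balanced heads.** Suppose all $g_j$ equal $g$, and put $T=\lfloor\log d/(4\log g)\rfloor$. In each round $t<T$, choose
$$\eta E_t=-\theta_tu_ru_r^\top\Psi[\Lambda]$$
with the largest admissible $\theta_t\in[0,1]$. The resulting matrix has Gram matrix $I+O(y_t^2)$, and $y_{t+1}\le g(1+O(y_t^2))y_t$. By induction, $y_t\le2Kd^{-1/4}$ for $t\le T$.

If some $\theta_t=1$, the next iterate is collapsed. Otherwise every round shortens row $r$, before normalization, by
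$$\eta\sqrt\kappa\,s(B_t)\ge c\sqrt\kappa\,\|w_1\| .$$
The calculation in (6) then shows that $\varrho_t=\|w_r\|/\|w_1\|$ satisfies
$$\varrho_{t+1}\le(1+Cd^{-1/2})(\varrho_t-c\sqrt\kappa).$$
We have $\varrho_0\le K^2$ and $(1+Cd^{-1/2})^T\le2$. Since $\varrho_T\ge0$, it follows that $cT\sqrt\kappa\le2K^2$. This is false once $\kappa\ge C/\log^2d$ with $C$ large. ∎

## E Proof of the Breakdown Point of Nearest-Neighbor Mixing

**Part (i).** Every honest gradient has Frobenius norm at most $D=\sqrt r\,y\sin\vartheta$. The $n-f$ nearest neighbors of an honest input are within $2D$ of it, so they have norm at most $3D$. They are obtained from the honest inputs by at most $f$ replacements.

Each honest mixed vector is therefore within $4Df/(n-f)$ of $G[\Lambda]$. By Definition 1,
$$\|\mathsf F-G[\Lambda]\|_F\le4(1+\sqrt{\kappa_0})\,\frac{f}{n-f}\,D .$$
Now apply Lemma 3.

**Part (ii).** By Definition 1, if $n-f$ inputs of $\mathsf F_0$ coincide, then $\mathsf F_0$ returns their common value. This gives the adversary two moves.

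*Abstaining.* The Byzantine clients send a very distant matrix. Every honest input then has neighbor set $\mathcal H$, and the output is the honest mean.

*Steering.* Light gradients have norm at most $y/9$. Suppose the heavy gradient has norm greater than $y/3$, and let all Byzantine clients send $z$ with $\|z\|_F\le y/9$. The light and Byzantine inputs number exactly $n-f$. They are within $2y/9$ of each other and farther than $2y/9$ from the heavy inputs. So they share one neighbor set, and
$$B-\eta\mathsf F=\Psi[\Lambda']-\frac{\eta f}{n-f}\,z. \tag{8}$$

The adversary abstains until round $t_*$ of Lemma 4. Since $\lambda_1>\lambda_2$, all rows of $W$ except the first are then $o(1)$ as $d\to\infty$, while $y\ge c$. The heavy gradient has norm
$$\|(I-BB^\top)Ua\|\,\|W^\top a\|\ge\frac{\sqrt3}2\Big(\frac12-o(1)\Big)y>\frac y3 .$$
Let $v$ be a unit vector with $\|Wv\|=x$, and put
$$z=\frac{n-f}{\eta f}\,UU^\top\Psi[\Lambda']vv^\top,\qquad \|z\|_F\le\frac{2nx}{\eta f}. \tag{9}$$
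If $f/n\ge C\nu_d$, then $\|z\|_F\le y/9$, so the adversary can steer with $z$. The matrix (8) has full column rank and maps $v$ to a vector orthogonal to $U$. The next iterate is collapsed. The adversary abstains from then on, and Lemma 2(a) completes the proof. ∎

## F Proof of the Lower Bound for Euclidean-Equivariant Rules

A Euclidean-equivariant rule returns a point of the affine hull of its inputs. Indeed, reflection through that hull fixes the inputs, so it fixes the output.

**The population.** Let $m=\lceil\sqrt n\rceil$, and let $D_1,\dots,D_n$ be distinct $m\times m$ matrices, each with one entry equal to $1$ and all others $0$. In this proof we use a basis in which
$$\Lambda_0=\begin{pmatrix}\frac12I_m&0\\0&\frac14I_m\end{pmatrix},\qquad \Delta(D)=\begin{pmatrix}0&D^\top\\D&0\end{pmatrix},\qquad M_i=\Lambda_0+\varepsilon\Delta(D_i).$$
The heads are $M_i^{1/2}$. Put
$$\bar J=I+\eta\Lambda_0,\qquad g_+=1+\eta/2,\qquad g_-=1+\eta/4,\qquad b=24K^2(3+\sqrt\kappa)\varepsilon .$$
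Let $T$ be the least integer with
$$(g_+/g_-)^T\ge\frac{64nK^2}{\eta\varepsilon}. \tag{10}$$
Since $T$ grows only logarithmically in $1/\varepsilon$, we can choose $\varepsilon$, with $1/\varepsilon$ polynomial in $n,\kappa,K,1/\eta$, so that
$$b\le\min\Big\{\frac1{8T},\frac1{36K^2}\Big\}.$$
Take $d_0=\max\{2r+1,\,4K^2g_+^{2T}/b\}$. This is polynomial too, because $\log g_+\le3\log(g_+/g_-)$.

Every choice of honest set has $\lambda_r\ge1/8$ and $\operatorname{tr}\Omega\le2\varepsilon^2$. Part (i) follows from Theorem 1(i).

**The run before the lie.** Let all $n$ clients report truthfully. The aggregate in round $t$ is $G[A_t]$, where $A_t$ is an affine combination of the $M_i$. By Lemma 2(a),
$$W_t=\Pi_tW_0R_t,\qquad \Pi_t=J_{t-1}\cdots J_0,\qquad J_t=I+\eta(I-Q_t)A_t ,$$
where $R_t=N_0^{-1/2}\cdots N_{t-1}^{-1/2}$. We claim that for $t\le T$,
$$\|\Pi_t-\bar J^t\|\le\tfrac12g_+^t,\qquad \|\Pi_t^{-1}-\bar J^{-t}\|\le\tfrac12g_-^{-t},\qquad \|R_t\|\le1,\qquad \|R_t^{-1}\|\le2. \tag{11}$$

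Assume (11) in round $t$. The top $m$ rows of $W_t$ have least singular value at least $\sigma_t:=g_+^tx_0/4$. Also $y_t\le\frac32g_+^ty_0$, so $y_t\le6K^2\sigma_t$ and $y_t^2\le b$. Considering the bottom $m$ rows of $\Delta(D)W_t$ gives the first of the bounds
$$\|G[\Delta(D)]\|_F\ge\tfrac12\sigma_t\|D\|_F,\qquad \|G_i-G[\Lambda_0]\|_F\le2\varepsilon y_t. \tag{12}$$
The second is immediate.

Call a point $G[A]$ of the affine hull *near* if it is within $2(3+\sqrt\kappa)\varepsilon y_t$ of $G[\Lambda_0]$. By (12), a near point has $\|A-\Lambda_0\|\le b$. The matrix $J=I+\eta(I-Q_t)A$ and the Gram matrix $N$ of $\Psi[A]$ then satisfy
$$\|J-\bar J\|\le b,\qquad \|J^{-1}-\bar J^{-1}\|\le2b,\qquad I\preceq N\preceq(1+b)I. \tag{13}$$
By robustness and (12), the aggregate is within $2(1+\sqrt\kappa)\varepsilon y_t$ of $G[\Lambda_0]$, so it is near. Now (7), (13) and $e^{3bT}\le3/2$ give (11) in round $t+1$.

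**The freedom of one client.** In round $T$, write the truthful aggregate as $F=\sum_i\alpha_iG_i$ with $\sum_i\alpha_i=1$. Choose $j$ with $\alpha_j\ge1/n$. Let $\mathcal A$ be the affine hull of the other gradients, and write $G_j=P+H$, where $P$ is the projection of $G_j$ onto $\mathcal A$.

We have $H=\varepsilon G[\Delta(D)]$ for a matrix $D$ with an entry equal to $1$. By (12),
$$\|H\|_F\ge\varepsilon\sigma_T/2 .$$
The projection of $F$ onto $\mathcal A$ is $F-\alpha_jH=:G[A]$. It is no farther than $F$ from any $G_i$ with $i\ne j$, so it is near. Let $J$ be its matrix in (13).

Let $H'$ be orthogonal to the directions of $\mathcal A$, with $\|H'\|_F=\|H\|_F$. Some isometry fixes $\mathcal A$ pointwise and maps $P+H$ to $P+H'$. If client $j$ sends $P+H'$, all pairwise distances are unchanged. By equivariance, the output becomes
$$G[A]+\alpha_jH' .$$

**The lie.** Put $v=W^{-1}e_r/\|W^{-1}e_r\|$. By (11),
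$$\|W^{-1}e_r\|\ge\frac1{2g_-^Ty_0},\qquad \|W^{-1}\|\le\frac3{g_-^Tx_0}\le6K^2\|W^{-1}e_r\| .$$
With (13), this gives
$$\Theta:=v^\top W^{-1}J^{-1}e_r\ge\Big(\frac1{g_-}-12K^2b\Big)\|W^{-1}e_r\|\ge\frac1{4g_-^Ty_0}.$$

Define
$$H_1=(I-BB^\top)U(I-Q)^{-1}e_rv^\top .$$
Then $U^\top H_1=e_rv^\top$ and $\|H_1\|_F\le2$. Moreover $Wv$ is parallel to $e_r$, so for every $D$,
$$\langle H_1,G[\Delta(D)]\rangle=-e_r^\top\Delta(D)Wv=0 .$$
Since $d>2r$, there is also a matrix $H_0$ of unit norm whose columns are orthogonal to both $U$ and $B$. It is orthogonal to $H_1$ and to every $G[\cdot]$.

Set $\theta=1/(\eta\alpha_j\Theta)$. By (10),
$$\|\theta H_1\|_F\le\frac{8ng_-^Ty_0}\eta\le\frac{\varepsilon g_+^Tx_0}8\le\|H\|_F .$$
We can therefore choose $\theta'$ so that $H'=\theta H_1+\theta'H_0$ has the same norm as $H$. Client $j$ sends $P+H'$.

The updated matrix $\widetilde B=\Psi[A]-\eta\alpha_jH'$ has full column rank, because $B^\top\widetilde B=I$. It satisfies
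$$U^\top\widetilde B=JW-\Theta^{-1}e_rv^\top ,$$
and this matrix annihilates $W^{-1}J^{-1}e_r$. Hence $B_{T+1}$ is collapsed.

All clients report truthfully afterward. Every later aggregate has the form $G[A]$, so Lemma 2(a) keeps the iterates collapsed. ∎

## G Proof of the Guarantee for Gauge-Equivariant Rules

**Part (i).** For a unit vector $v$, apply Definition 1 to the inputs $z_i(vv^\top+\epsilon I)$. Use gauge equivariance and let $\epsilon\downarrow0$. This gives, for every $S$ of size $n-f$,
$$\|(\mathsf F-\bar z_S)v\|^2\le\frac\kappa{|S|}\sum_{i\in S}\|(z_i-\bar z_S)v\|^2\qquad\text{for all }v\in\mathbb R^r. \tag{14}$$

Let $E=G[\Lambda]-\mathsf F$ and $\nu=\sqrt{\kappa\|\Omega\|}\le\lambda_r/8$. Taking $S=\mathcal H$ yields $\|Ev\|\le\nu\sin\vartheta\,\|Wv\|$, that is, $\|EW^{-1}\|\le\nu\sin\vartheta$.

Since $\|(I-\eta Q\Lambda)^{-1}\|\le2$, identity (3) shows that $\Psi[\Lambda]+\eta E$ has the same span as
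$$U(I+\eta\Lambda_Q)+Z+\eta E',\qquad \|E'\|\le2\nu\sin\vartheta .$$
Its component along $U$ has least singular value at least $1+\eta\lambda_r-2\eta\nu$. Its orthogonal component has norm at most $(1+2\eta\nu)\tan\vartheta$. Therefore
$$\tan\vartheta_{t+1}\le\frac{1+\eta\lambda_r/4}{1+3\eta\lambda_r/4}\tan\vartheta_t\le\Big(1-\frac{\eta\lambda_r}3\Big)\tan\vartheta_t .$$

**Part (ii): the rule.** For each unordered pair $e=\{j,k\}$, put $A_e=(z_j-z_k)^\top(z_j-z_k)$. Let $\theta=1/(2fn)$. Maximize $\sum_e\pi_e$ over weights $\pi_e\in[0,1]$ subject to
$$\pi_eA_e\preceq\theta\,\Sigma\quad\text{for all }e,\qquad \Sigma:=\sum_e\pi_eA_e. \tag{15}$$
The feasible set is compact and closed under coordinatewise maxima. The maximizer $\pi^\star$ is therefore its greatest element.

Call a pair *flagged* if $\pi_e^\star<1$. Keep the clients that belong to at most $n/4$ flagged pairs, and output the mean of their inputs. Right multiplication of the inputs by an invertible matrix does not change the feasible set, so the rule is gauge-equivariant.

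**Few clients are discarded.** Replace $\Sigma$ in (15) by $\Sigma_\epsilon=\Sigma+\epsilon I$, and take a maximizer. If $\pi_e<1$, then $\theta\Sigma_\epsilon-\pi_eA_e$ is singular. Otherwise we could increase $\pi_e$, which only relaxes the other constraints. Hence
$$\pi_e\operatorname{tr}(\Sigma_\epsilon^{-1}A_e)\ge\theta .$$
The left sides sum to at most $r$ over all pairs, so at most $r/\theta$ weights are below $1$. A limit point as $\epsilon\downarrow0$ has the same property and is feasible for (15). It is dominated by $\pi^\star$.

Thus at most $2rfn$ pairs are flagged, and at most $16rf\le n/2$ clients are discarded.

**Robustness.** Fix $S$ of size $n-f$ and a vector $v$. Let $\sigma^2=|S|^{-1}\sum_{i\in S}\|(z_i-\bar z_S)v\|^2$. At most $fn$ pairs meet the complement of $S$, and by (15) they contribute at most $\Sigma/2$. So
$$v^\top\Sigma v\le2\sum_{e\subset S}v^\top A_ev=2|S|^2\sigma^2 .$$
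Every unflagged pair therefore satisfies $\|(z_j-z_k)v\|\le\sqrt{n/f}\,\sigma$.

By Markov's inequality, at least $3|S|/4>n/4$ clients $k\in S$ have $\|(z_k-\bar z_S)v\|\le2\sigma$. Each kept client $j\notin S$ forms an unflagged pair with one of them. Hence
$$\|(z_j-\bar z_S)v\|\le\big(2+\sqrt{n/f}\big)\sigma\le2\sqrt{n/f}\,\sigma .$$

The deviations $(z_i-\bar z_S)v$ sum to zero over $S$. By Cauchy–Schwarz on the discarded members, their sum over the kept members has norm at most $\sqrt{16rfn}\,\sigma$. Altogether,
$$\|(\mathsf F-\bar z_S)v\|\le\frac2n\big(2\sqrt{fn}+4\sqrt{rfn}\big)\sigma\le12\sqrt{\frac{rf}n}\,\sigma .$$
Squaring and summing over $v=e_1,\dots,e_r$ proves (ii).

**Part (iii).** Fix a unit vector $u\in\mathbb R^d$. For each $j\le r$, let a group of $f$ inputs equal $ue_j^\top$, and let the remaining inputs be zero. Apply (14) with $S$ omitting group $j$ and $v=e_j$. It gives $\mathsf Fe_j=0$ for every $j$, so $\mathsf F=0$.

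Now let $S$ omit group $1$, and take $v=\sum_je_j$. With $\alpha=(r-1)f/(n-f)$, inequality (14) reads $\alpha^2\le\kappa\alpha(1-\alpha)$. Hence $\kappa\ge\alpha$. ∎

## H Proofs for Momentum and Injected Noise

**Proof of Proposition 1.** Write the heads as vectors $a_i$, and let $N=B^\top B$. For $B$ of full rank,
$$G_i(B)=-(I-BN^{-1}B^\top)Ua_ia_i^\top WN^{-1}.$$
The adversary abstains in all but two rounds. Let $\bar m_t$ be the honest mean momentum, and put $p_{j,t}=-\bar m_t^\top u_j$. Then
$$p_{j,t}=\beta p_{j,t-1}+(1-\beta)\Gamma_j(B_t)w_{j,t},\qquad \Gamma_j(B)=N^{-1}(\lambda_jI-W^\top\Lambda WN^{-1}). \tag{16}$$
In a round of abstention, $w_{j,t+1}=w_{j,t}+\eta p_{j,t}$.

*The initial phase.* Suppose first that $\Gamma_j$ were $\lambda_jI$. The pair $(w_{j,t},p_{j,t-1})$ would evolve by a nonnegative $2\times2$ matrix with eigenvalues $g_j>1$ and $\beta/g_j<1$. We would have $w_{j,t}=\theta_{j,t}w_{j,0}$ with positive scalars $\theta_{j,t}\asymp g_j^t$.

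Fix a small constant $\varepsilon$. Let $\varrho_t=g_1^ty_0$, and let $t_*$ be the last round with $\varrho_t\le\varepsilon$. Implied constants below do not depend on $\varepsilon$. We claim that $\|B_t-B_0\|\le C_1\varrho_t$ for $t\le t_*$, with a constant $C_1\ge1$.

If this holds before round $t$, then $\sum_{s<t}\|\Gamma_j(B_s)-\lambda_jI\|=O(C_1\varepsilon)$. Apply (7) in a norm that diagonalizes the $2\times2$ matrix. For $C_1\varepsilon$ small, it gives
$$w_{j,t}=\theta_{j,t}w_{j,0}+O(C_1\varepsilon)g_j^ty_0,\qquad \|p_{j,t-1}\|=O(g_j^ty_0).$$
The gradients and momenta of each earlier round $s$ are therefore $O(\varrho_s)$, with a constant independent of $C_1$. Summing them closes the induction, if we choose $C_1$ large and then $\varepsilon$ small.

At $t=t_*$, both $w_{r,t}$ and $p_{r,t}$ are thus $O(\nu_d)$. With $\hat w=w_{1,0}/\|w_{1,0}\|$, we also have, as $d\to\infty$,
$$m_{i,t}=-\mu_t\,(e_1^\top a_i)\,Ua_i\hat w^\top+O(\varepsilon^2)+o(1),\qquad \mu_t\asymp\varepsilon. \tag{17}$$

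*Steering.* For small $\varepsilon$ and large $d$, heavy momenta have norm at least $0.9\mu_t$, and light momenta have norm at most $0.2\mu_t$. As in Appendix E, the adversary can steer with any $z=u_r\xi^\top$ such that $\|\xi\|\le0.2\mu_t$. The choice of $\xi$ affects only the component of $B_{t+1}$ along $u_r$.

To obtain $w_{r,t+1}=w$, the adversary takes
$$\xi=m_{\mathrm{heavy},t}^\top u_r+\frac{n-f}{\eta f}\big(w_{r,t}+\eta p_{r,t}-w\big).$$
The first term is $O(\varepsilon^2)+o(1)$, by (17) and $a=e_1$. So every target $w=O(\nu_d)$ is attainable when $f/n\ge C\nu_d$ with $C$ large.

Since $\Lambda'$ is diagonal, such a step adds a nonnegative multiple of $e_1\hat w^\top$ to $W$, up to $O(\varepsilon^2)+o(1)$. Hence (17) also holds at $t_*+1$, and the adversary can steer a second time.

*The two lies.* For targets $w=O(\nu_d)$, the matrix $\Gamma_r(B_{t_*+1})$ depends continuously on $w$ and is within $\lambda_r/2$ of $\lambda_rI$. By Brouwer's fixed-point theorem, some $w=O(\nu_d)$ satisfies
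$$w=-\frac\beta{1-\beta}\,\Gamma_r(B_{t_*+1})^{-1}p_{r,t_*}.$$
The first lie attains this target, so $p_{r,t_*+1}=0$ by (16). The second sets $w_{r,t_*+2}=0$.

Whenever $u_r^\top B=0$, the honest mean gradient has no component along $u_r$. This also holds for rank-deficient $B$, because the heads have minimum norm. Under abstention, $w_r$ and $p_r$ therefore stay zero forever. ∎

**Proof of Proposition 2.** Let $y_*\le1/2$ be the lower bound on $y$ in Lemma 4. Define
$$\mathcal T=\big\{B:\ y\ge y_*,\ \ \|w_2\|\le\|w_1\|/10,\ \ x\le2cf/n\big\}.$$
We choose $c$ small and then $C$ large, so that $B_{t_*}\in\mathcal T$. We show that the adversary keeps the iterate in $\mathcal T$.

On $\mathcal T$ we have $\|W^\top a\|\ge0.63y$ and $1-\|W^\top a\|^2\ge0.39$. The heavy gradient therefore has norm greater than $y/3$. The matrix $z$ in (9) has norm at most $4c/\eta\le y_*/9$, so the adversary can steer with it.

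After the noise is added, the matrix to be normalized is $\widetilde B=\Psi[\Lambda]+O(c)$. It satisfies $U^\top\widetilde Bv=U^\top\Xi_tv$ and $\sigma_{\min}(\widetilde B)\ge1/2$. Hence $x_{t+1}\le2cf/n$.

It remains to preserve the first two conditions. By Lemma 2(a), an exact step maps $W$ to $\Phi(W)$ for a continuous function $\Phi$ that does not depend on $d$. Here $W_{t+1}=\Phi(W_t)+O(c)$.

Consider a singular $W=\ell\hat w^\top$ with $\|\hat w\|=1$, and put $\mu=\eta\ell^\top\Lambda\ell$. Then
$$\Psi[\Lambda]\hat w=U\big((1-\mu)I+\eta\Lambda\big)\ell+(1-\mu)(I-UU^\top)B\hat w ,$$
and $\Psi[\Lambda]$ agrees with $B$ on $\hat w^\perp$. So $\Phi$ multiplies $\|w_2\|/\|w_1\|$ by at most $g_2/g_1<1$. It multiplies $y/\sqrt{1-y^2}$ by at least $g_2>1$, and it preserves $y=1$.

Thus $\Phi$ maps the compact set of singular $W$ satisfying the first two conditions into the set where both hold strictly. By compactness, for small $c$, both conditions also hold for $\Phi(W)+O(c)$ whenever $W$ satisfies them and $\sigma_{\min}(W)\le2c$. Hence $B_{t+1}\in\mathcal T$. ∎
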